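\documentclass[twoside,11pt]{article}
\usepackage[preprint]{jmlr2e}
\usepackage{amsmath}
\usepackage{algorithm,algorithmic}

\newcommand{\qed}{\hfill\BlackBox\\[2mm]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\ShortHeadings{Replacing a Dependency Network by a Markov Network}{}
\firstpageno{1}

\begin{document}

\title{When Can a Dependency Network Be Replaced\\ by a Markov Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
The conditional distribution tables of a dependency network need not be
consistent with any joint distribution.
\citet{takabatake2026} showed that the stationary distribution of
pseudo-Gibbs sampling nevertheless matches the pseudo-likelihood of the
tables on all data.
This paper determines when a Markov network can do the same.
For variables with $A$ values and any class of bounded-degree graphs, the
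limiting worst-case loss per node in replacing a local dependency network
by a Markov network with bounded cliques is exactly $\alpha\log A$, where
$\alpha$ is the fraction of nodes whose neighborhoods cannot be enclosed
in bounded blocks.
The loss vanishes precisely on hyperfinite classes, such as lattices and
planar graphs.
On expanders it is as large as possible.
We construct a bounded-degree network on $n$ binary variables, and a
distribution on which it predicts every variable with log loss at most
$\eps$, while every Markov network with cliques of size up to $cn$ has
average log loss at least $\log2-\eps$, whatever its graph and weights.
Restricted Boltzmann machines of exponential size fail in the same way.
No complexity assumption is used.
\end{abstract}

\begin{keywords}
Dependency networks, Markov networks, Full conditional divergence,
Pseudo-likelihood, Hyperfinite graphs, Expanders
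\end{keywords}

\section{Introduction}
The purpose of this paper is to decide whether dependency networks
\citep{heckerman2000} are only a cheap way of fitting Markov networks, or
a more powerful class of models.

A dependency network holds one table $\theta_i(X_i\mid X_{-i})$ for each
variable.
Suppose that the tables are the full conditional distributions of a
positive joint distribution.
By the Hammersley--Clifford theorem \citep{besag1974}, that distribution is
then a Markov network on the same graph.
For this reason the two models are usually regarded as comparable in
power, and the inconsistency of separately learned tables as a defect to be
repaired.
\citet{hulten2003} and \citet{lowd2012} proposed repairs that convert a
dependency network into a Bayesian or Markov network.
For inconsistent tables, they assessed the accuracy of the result by
experiment.

\citet{takabatake2026} proved that a lossless repair always exists.
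If $\pi$ is the stationary distribution of pseudo-Gibbs sampling, then
every data distribution $p$ satisfies
\begin{equation}\label{eq:limit}
FC(p\|\pi)\le FC_{\lim}(p).
\end{equation}
Here the full conditional divergence $FC$ is the average error of the full
conditionals of $\pi$, and the FC-limit $FC_{\lim}$ is the average error of
the tables.
However, $\pi$ has no closed form, which those authors identify as the
central difficulty of the subject.
Their inequality thus raises a definite question:
can a Markov network with small cliques, possibly on a different graph,
nearly attain the FC-limit?

We show that the answer is governed by the geometry of the graph.
The contributions are as follows.
\begin{enumerate}
\item We give a conversion that nearly attains the FC-limit, for all data
at once, whenever the graph can be cut into small blocks
(Section~\ref{sec:conversion}).
\item We construct bounded-degree dependency networks that predict almost
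perfectly, on data for which Markov networks with cliques of linear size
are almost no better than the uniform distribution
(Section~\ref{sec:separation}).
\item We show that these two phenomena account for every class of
bounded-degree graphs, and obtain an exact formula for the limiting loss of
conversion (Section~\ref{sec:exact}).
\item We show that a linear number of hidden variables removes the
obstruction on every graph (Section~\ref{sec:hidden}).
\end{enumerate}
Section~\ref{sec:models} fixes the definitions.
Earlier work is discussed in Section~\ref{sec:related}, and
Section~\ref{sec:conclusion} summarizes the results.
The Appendix contains the proofs.

\section{Dependency Networks and Markov Networks}\label{sec:models}
There are $n$ variables $X=\{X_i\}_{i=0}^{n-1}$.
Each takes values in $\mathbb Z_A$, the integers modulo $A\ge2$, and
$X_{-i}$ stands for the variables other than $X_i$.
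Expectation under $p$ is written $\langle\cdot\rangle_p$, and expectation
over an auxiliary random process is written $\E$.
Logarithms are natural.
The letter $G$ denotes an undirected graph on the nodes $[0,n)$ with
maximum degree at most $\Delta$.
We put $D=\Delta+1$, so that a ball of radius $r$ has at most $D^r$ nodes.

\subsection{Dependency Networks}
A \emph{dependency network} $\theta$ is a family of strictly positive
tables $\theta_i(X_i\mid X_{-i})$.
The variables in $X_{-i}$ on which $\theta_i$ depends are the
\emph{parents} of $i$.
The network is \emph{$\rho$-local} on $G$ if the parents of each node lie
within distance $\rho$ of it.

Updating node $i$ sends a distribution $q$ to
\[
qP_i=q(X_{-i})\,\theta_i(X_i\mid X_{-i}).
\]
Pseudo-Gibbs sampling repeatedly updates a uniformly chosen node.
Its stationary distribution $\pi$ is the unique solution of
$\sum_i(\pi P_i-\pi)=0$, and is positive.

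The \emph{log loss} of the tables on data $p$ is
\[
L_i(p,\theta)=-\langle\log\theta_i(X_i\mid X_{-i})\rangle_p,\qquad
L(p,\theta)=\frac1n\sum_iL_i(p,\theta).
\]
For a joint distribution $q$, we define $L_i(p,q)$ and $L(p,q)$ by using
the full conditionals of $q$ as tables.
Thus $-L$ is the pseudo-log-likelihood per node \citep{besag1975}.
It satisfies $L\ge0$, and the uniform distribution has $L=\log A$ on all
data.
The quantities in Eq.~\eqref{eq:limit} are
\[
FC(p\|q)=L(p,q)-L(p,p),\qquad FC_{\lim}(p)=L(p,\theta)-L(p,p).
\]
In this notation, Theorem~3 of \citet{takabatake2026} states that
$L(p,\pi)\le L(p,\theta)$ for every $\theta$ and every $p$.

\subsection{Markov Networks}
A function of $X$ has \emph{order} $k$ if it is a sum of functions of at
most $k$ variables each.
Let $\M_k$ be the set of positive distributions $q$ for which $\log q$ has
order $k$.
For $k<1$ it contains only the uniform distribution.
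The manifold $\M_k$ contains every positive Markov network with cliques of
size at most $k$, and every positive Bayesian network with at most $k-1$
parents per node.
Neither the graph, nor the number of factors, nor the size of the weights
is restricted.

Our lower bounds also allow structured factors that involve all the
variables.
An \emph{ordered decision diagram of width $w$} reads the variables once,
in a fixed order.
It has at most $w$ states at each position, its transitions may depend on
the position, and it outputs a real number determined by its final state.
Let $\M_k(B)$ be the set of distributions of the form
\begin{equation}\label{eq:class}
\log q=f_0+\sum_h g_h,\qquad\sum_hw_h\|g_h\|_\infty\le B,
\end{equation}
where $f_0$ has order $k$ and $g_h$ is computed by a diagram of width
$w_h$.
Each diagram may use its own ordering.
Conjunctions of any length and functions of counts are examples of such
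factors.
Note that $\M_k(0)=\M_k$.

\subsection{The Conversion Gap}
The \emph{conversion gap} of $G$ is
\[
\Gamma_G(\rho,k)=\sup_{\theta,\,p}\ \inf_{q\in\M_k}
\bigl\{FC(p\|q)-FC_{\lim}(p)\bigr\},
\]
where $\theta$ ranges over the $\rho$-local networks on $G$ and $p$ over
all distributions.
The expression in braces equals $L(p,q)-L(p,\theta)$, which is the measure
by which \citet{lowd2012} compares a converted network with its source.
The Markov network may be chosen with full knowledge of $p$ and with
unlimited computation.
Hence the gap measures representational power alone.

We compare it with a purely combinatorial quantity.
Given a partition of the nodes into blocks, call a node \emph{exposed} if
its ball of radius $\rho$ is not contained in its block.
For $k\ge1$, let
\[
\alpha_G(\rho,k)=\min\frac{\text{number of exposed nodes}}{n},
\]
where the minimum is over partitions into blocks of at most $k$ nodes.

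\section{Conversion by Blocks}\label{sec:conversion}
Take a partition that attains $\alpha_G(\rho,k)$, and replace the table of
each exposed node by the uniform table.
The network then falls apart into one dependency network for each block
$S$.
Let $\pi_S$ be its stationary distribution, and put
\begin{equation}\label{eq:product}
q(X)=\prod_S\pi_S(X_S).
\end{equation}
Given the partition, this requires one linear system of size at most $A^k$
per block, and no data.

\begin{theorem}\label{thm:upper}
Let $\theta$ be $\rho$-local on $G$.
The distribution in Eq.~\eqref{eq:product} belongs to $\M_k$, and for
every $p$,
\[
FC(p\|q)\le FC_{\lim}(p)+\alpha_G(\rho,k)\log A.
\]
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

Fix $\Delta$ and $\rho$.
Cutting a $d$-dimensional lattice into cubes gives
$\alpha_G(\rho,k)=O(k^{-1/d})$.
In a planar graph, or a graph excluding a fixed minor, the deletion of
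$O(n/\sqrt k)$ nodes leaves components of size at most $k$
\citep{lipton1980,alon1990}, so $\alpha_G(\rho,k)=O(k^{-1/2})$.
On these graphs, cliques of a size independent of $n$ come arbitrarily
close to the FC-limit.

Theorem~\ref{thm:upper} is a short consequence of Eq.~\eqref{eq:limit},
and it appears wasteful, since it gives up all predictive power at the
exposed nodes.
The next two sections show that, in the limit, this loss cannot be avoided.

\section{Separation on Expanding Graphs}\label{sec:separation}
A set $V$ of nodes is \emph{$(\gamma,k)$-expanding} if every nonempty
$S\subseteq V$ with $|S|\le k$ has at least $\gamma|S|$ neighbors in
$V\setminus S$.
The following theorem is the main technical result of the paper.

\begin{theorem}\label{thm:core}
Fix $\Delta$, $A$, $\gamma>0$ and $\eps\in(0,1)$.
There are constants $\rho$ and $c>0$ with the following property.
Whenever $G$ contains a $(\gamma,k)$-expanding set $V$, there are a
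$\rho$-local network $\theta$ on $G$ and a distribution $p$ such that:
\begin{enumerate}
\item all entries of $\theta$ and all full conditionals of $p$ are at
least $c$;
\item $L_i(p,\theta)\le\eps$ for every node $i$;
\item for every $B\ge0$ and every $q\in\M_{ck}(B)$,
\[
L(p,q)\ge(1-\eps)\frac{|V|}{n}\log A-\frac{B}{c}\,e^{-ck}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Construction of the Data}\label{sec:construction}
The idea is as follows.
If $q$ predicts better than chance, then resampling variables at random
must lower $\log q$ on average.
We expose most of the variables to such noise for a short time.
We then exchange the noise for pseudo-random noise with the same low-order
marginals, which leaves the mean of $\log q$ unchanged.
The pseudo-random noise has a short seed.
Once that seed is written into a few memory nodes, the variables are
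locally predictable again and the process is back where it started.
The mean of $\log q$ cannot fall around a cycle, so whatever $q$ gains at
the noisy nodes it must lose at the memory nodes.
A dependency network is not subject to this constraint, because its tables
need not come from a single function.

The pseudo-random noise is produced by the next lemma.

\begin{lemma}\label{lem:generator}
Fix $\Delta,\gamma,\eps$, let $m$ be a sufficiently large integer, and put
$R=\lceil2\log m/\log(1+\gamma)\rceil$.
Let $V$ be $(\gamma,k)$-expanding with $k\ge m$.
Then there exist
\begin{enumerate}
\item a partition of $V$ into connected \emph{cells} with between $m$ and
$Dm$ nodes each;
\item for each $j\in V$, a set $\mathcal C_j$ of cells, each of which meets
the ball of radius $R$ about $j$;
\item a subset $V'\subseteq V$ with $|V'|\ge(1-\eps/2)|V|$,
\end{enumerate}
such that any at most $k'=kD^{-R}$ of the indicator vectors of the sets
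$\mathcal C_j$, $j\in V'$, are linearly independent over $\mathbb F_2$.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

Give each cell $C$ an independent uniform \emph{seed}
$s_C\in\mathbb F_2^b$, and put
\begin{equation}\label{eq:xi}
\xi_j=\bigoplus_{C\in\mathcal C_j}s_C\qquad(j\in V').
\end{equation}
By the lemma, any at most $k'$ of the $\xi_j$ are independent and uniform.
We read $\xi_j$ as an integer in $[0,2^b)$, and define $\tau>0$ by
$1-e^{-\tau}=A2^{-b}$.

The process keeps a \emph{window} consisting of the $W$ most recent seeds
of each cell.
The nodes have three roles.
\begin{description}
\item[Memory nodes:] A \emph{register} is a set of $K$ nodes, and its value
is the sum of their values in $\mathbb Z_A$.
Each cell contains $2Wb$ disjoint registers, two \emph{twins} for each of
the $Wb$ bits in its part of the window.
Any one node can set the value of its register, so a register can be
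rewritten $K$ times faster than a single node.
\item[Output nodes:] These are the nodes of $V'$ that are not memory nodes.
They form the set $O$.
\item[Idle nodes:] All other nodes of $G$ keep the value $0$.
\end{description}

\begin{algorithm}[t]
\caption{One round of the data-generating process}\label{alg:round}
$X(0)$: configuration at the start of the round\\
$\mathbf s$: window at the start of the round
\begin{algorithmic}[1]
\STATE For time $0\le t\le\tau$, run independent Poisson clocks of rate one
at the nodes.
When its clock rings, an output node takes a uniformly random value, and a
memory node takes the value that makes its register equal to the
corresponding bit of $\mathbf s$.
Call the resulting configuration $X(t)$.
\STATE Draw a fresh seed for each cell, and compute $\xi_j$ by
Eq.~\eqref{eq:xi}.
\STATE For $j\notin O$, set $X'_j\gets X_j(\tau)$.
\STATE For $j\in O$, set $X'_j\gets\xi_j$ if $\xi_j<A$, and
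$X'_j\gets X_j(0)$ otherwise.
\STATE Add the fresh seeds to $\mathbf s$ and drop the oldest ones.
\RETURN $(X',\mathbf s)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:round} defines a finite Markov chain on pairs of a
configuration and a window.
We start it from any stationary distribution, so that $X'$ and $X(0)$ have
the same law.
Let $t^*$ be uniform on $[0,\tau]$.
Let $Z$ have independent coordinates, each of which is uniform on
$\mathbb Z_A$ with probability $\eta$ and is set to $0$ otherwise.
With $t^*$, $Z$ and the process independent, the data distribution is
\begin{equation}\label{eq:p}
p=\text{the law of }X(t^*)+Z.
\end{equation}
The constants $b,W,m,K,\eta$ are chosen in the Appendix.

\subsection{The Largest Possible Separation}
On an expander, the whole node set is expanding with $k=n/2$.
This gives the following result.

\begin{theorem}\label{thm:expander}
For every $A\ge2$ and $\eps\in(0,1/4)$ there are constants $d$ and $c>0$
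such that the following holds for all large $n$.
There are a dependency network $\theta$, with at most $d$ parents and $d$
children per node, and a distribution $p$ such that:
\begin{enumerate}
\item all entries of $\theta$ and all full conditionals of $p$ are at
least $c$;
\item $L_i(p,\theta)\le\eps$ for every $i$, and hence
$FC(p\|\pi)\le FC_{\lim}(p)\le\eps$;
\item every $q\in\M_{cn}(e^{cn})$ satisfies
\[
L(p,q)\ge\log A-\eps,\qquad FC(p\|q)\ge\log A-2\eps;
\]
\item every such $q$ also satisfies
$\max_x|\log\pi(x)-\log q(x)|\ge cn$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

Part~3 is optimal in two respects.
The uniform distribution has loss $\log A$, and $p$ itself belongs to
$\M_n$.
Part~4 makes the absence of a closed form quantitative: every model in the
class misjudges some probability of $\pi$ by an exponential factor.

The theorem also limits approximate forms of the Hammersley--Clifford
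theorem.
By part~2, the conditional mutual information between a variable and all
the others, given its at most $d$ parents, is at most $\eps$.
Yet factors on a linear number of variables cannot reproduce the full
conditionals of the positive distribution $p$.
The order of the quantifiers matters here, since $d$ and $c$ depend on
$\eps$.

One layer of hidden variables does not help.
A restricted Boltzmann machine with $M$ hidden units is a distribution on
$\{0,1\}^n$ of the form
$q(x)\propto e^{a\cdot x}\prod_{h=1}^M(1+e^{v_h\cdot x+b_h})$.

\begin{corollary}\label{cor:rbm}
Let $A=2$, and take $p$ and $c$ from Theorem~\ref{thm:expander}.
For large $n$, every restricted Boltzmann machine $q$ with at most
$e^{cn/5}$ hidden units and parameters of absolute value at most
$e^{cn/5}$ has $L(p,q)\ge\log2-2\eps$.
\end{corollary}
\begin{proof}
See Appendix.
\end{proof}

\section{The Exact Value of the Conversion Gap}\label{sec:exact}
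Let $\mathcal G$ be a class of graphs with maximum degree at most $\Delta$.
Both $\Gamma_G$ and $\alpha_G$ are nondecreasing in $\rho$ and
nonincreasing in $k$.
We may therefore define
\[
\Gamma(\mathcal G)=\lim_{\rho\to\infty}\lim_{k\to\infty}
\sup_{G\in\mathcal G}\Gamma_G(\rho,k),\qquad
\alpha(\mathcal G)=\lim_{\rho\to\infty}\lim_{k\to\infty}
\sup_{G\in\mathcal G}\alpha_G(\rho,k).
\]
The first quantity is the advantage that local dependency networks retain
over Markov networks with cliques of every bounded size.
The class is called \emph{hyperfinite} \citep{elek2007} if for every
$\eps>0$ there is a $k$ such that each $G\in\mathcal G$ can be broken into
components of size at most $k$ by deleting at most $\eps n$ edges.

\begin{theorem}\label{thm:exact}
For all $\Delta,A,\rho$ and $\eps>0$ there are $\rho'$ and $c>0$ such that,
for every $G$ and every $k\ge1$,
\begin{equation}\label{eq:sandwich}
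\Gamma_G(\rho,k)\le\alpha_G(\rho,k)\log A\le\Gamma_G(\rho',ck)+\eps.
\end{equation}
Consequently,
\[
\Gamma(\mathcal G)=\alpha(\mathcal G)\log A,
\]
and $\Gamma(\mathcal G)=0$ if and only if $\mathcal G$ is hyperfinite.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

In this limit, then, the product in Eq.~\eqref{eq:product} is an optimal
conversion.
Its worst case cannot be improved by overlapping cliques, by cliques that
join distant nodes, or by refitting the weights to unlimited data.

\section{Conversion with Hidden Variables}\label{sec:hidden}
Let $u$ be the uniform distribution.
Unrolling the updates in $uP_{i_1}\cdots P_{i_t}$ gives a Bayesian network
with $n$ uniform roots and $t$ further nodes, each of which uses one of the
tables $\theta_i$.
The last copy of each variable is visible, and the other $t$ nodes are
hidden.

\begin{theorem}\label{thm:hidden}
For every $\theta$, $p$ and $\eps>0$ there are nodes $i_1,\dots,i_t$, with
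$t\le n\log A/\eps$, such that $q=uP_{i_1}\cdots P_{i_t}$ satisfies
$FC(p\|q)\le FC_{\lim}(p)+\eps$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

Thus the data of Theorem~\ref{thm:expander} are fitted by a Bayesian
network of linear size with hidden variables, although
Corollary~\ref{cor:rbm} rules out restricted Boltzmann machines of
exponential size.
The hidden variables must still be summed out, so this conversion does not
give an efficiently computable closed form.

\section{Related Work}\label{sec:related}
\citet{heckerman2000} established the equivalence of consistent positive
dependency networks and Markov networks.
\citet{hulten2003} showed that selecting the best acyclic part of a
dependency network is NP-hard.
That is a difficulty of search, whereas Theorem~\ref{thm:expander} shows
that a good target network may not exist at all.
The conversion of \citet{lowd2012} is exact for consistent tables and
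averages over orderings and base configurations otherwise.
It produces factors no larger than the original tables, so our lower bound
applies to it.
Inconsistent conditionals are also observed in masked language models
\citep{sana2026}.

The starting point of this paper is Eq.~\eqref{eq:limit}, which is due to
\citet{takabatake2026}.
They and \citet{kuo2019} interpret the update $P_i$ as an m-projection, and
Theorem~\ref{thm:hidden} is a greedy sequence of these projections.
\citet{koehler2023} relate pseudo-likelihood to likelihood under
approximate tensorization of entropy, and \citet{lin2026} bound the error
of pseudo-Gibbs sampling under spatial mixing conditions.
Those results do not compare the two model classes.
\citet{moussouris1974} showed that the exact Hammersley--Clifford theorem
fails without positivity.
Exponential lower bounds for restricted Boltzmann machines were proved by
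\citet{martens2013}, for a different distribution and a different notion of
approximation.

Several tools come from elsewhere.
\citet{ornstein1987} discovered that a local map on a free group can turn
one random bit per site into two, and \citet{bartholdi2010} characterized
amenability of groups by a related property of cellular automata.
Lemma~\ref{lem:generator} is a finite analogue of this phenomenon, and it
follows \citet{siegel2004} in obtaining limited independence from
expansion.
Revealing the output of a generator before its seed, so as to create
apparent entropy, is the idea behind the next-block pseudoentropy of
\citet{haitner2013}.
Our lower bound on log loss uses the weak form of the duality between
conditional likelihood and entropy \citep{berger1996}.
The treatment of decision diagrams adapts the argument of
\citet{forbes2018}, which builds on \citet{haramaty2018}, to nonuniform
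marginals.
The extraction of an expanding set in the proof of
Theorem~\ref{thm:exact} is a standard peeling argument.
To our knowledge, the cycle of Section~\ref{sec:construction}, the
separation that it yields, and the formula for the conversion gap are new.

\section{Conclusion}\label{sec:conclusion}
The stationary distribution of a dependency network always attains the
FC-limit.
Markov networks with bounded cliques come arbitrarily close to it, for all
local tables and all data, exactly on hyperfinite classes of graphs.
In general they fall short by
\[
\Gamma(\mathcal G)=\alpha(\mathcal G)\log A.
\]
On expanders this is the whole distance between perfect prediction and
guessing, and it persists for cliques of linear size.
The freedom to be inconsistent is therefore a source of representational
power.

These results concern log loss on worst-case data.
They do not assert that $\pi$ is close to $p$ in KL-divergence.
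Nor do they give a separation in classification error: a Markov network may
guess most values correctly and pay heavily for its rare mistakes.
The exact rate at which the gap vanishes on lattices and planar graphs
remains open.

\appendix
\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:upper}}
Let $\theta'$ be the network in which exposed nodes have uniform tables,
and let $P'_i$ be its updates.
Each table of $\theta'$ reads only its own block, and
$\sum_{i\in S}(\pi_SP'_i-\pi_S)=0$ for each block $S$.
Multiplying by the factors of the other blocks and summing over $S$ gives
$\sum_i(qP'_i-q)=0$.
Thus $q$ is the stationary distribution of $\theta'$.
It is positive and its factors have at most $k$ variables, so $q\in\M_k$.

At an exposed node, $L_i(p,\theta')=\log A\le L_i(p,\theta)+\log A$.
The other tables are unchanged.
Applying Eq.~\eqref{eq:limit} to $\theta'$, we obtain
\[
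L(p,q)\le L(p,\theta')\le L(p,\theta)+\alpha_G(\rho,k)\log A.
\]
Subtracting $L(p,p)$ gives the theorem.
\qed

\subsection*{Proof of Lemma~\ref{lem:generator}}
In this proof, distances are measured in the subgraph induced on $V$.

\paragraph{Cells.}
A component of this subgraph has no neighbors in the rest of $V$, so it has
more than $k\ge m$ nodes.
Take a rooted spanning tree of the component.
Repeatedly remove a lowest node that has at least $m$ descendants, counting
itself, together with these descendants.
Each piece has between $m$ and $1+\Delta(m-1)\le\Delta m$ nodes.
The remainder is connected and has fewer than $m$ nodes.
If it is nonempty, merge it with an adjacent piece.
This gives the cells.

\paragraph{Random sums.}
Let $\mathcal N_j$ be the set of cells that meet the ball of radius $R$
about $j$.
Choose $\mathcal C_j$ uniformly among the subsets of $\mathcal N_j$,
independently for different $j$.
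Call a nonempty set $S\subseteq V$ \emph{null} if the indicator vectors of
$\mathcal C_j$, $j\in S$, sum to zero over $\mathbb F_2$.

Suppose that $1\le|S|\le k'$, and let $S_r$ be the set of nodes within
distance $r$ of $S$.
For $r\le R$ we have $|S_r|\le D^r|S|\le k$.
Expansion therefore gives $|S_R|\ge(1+\gamma)^R|S|\ge m^2|S|$, and so $S_R$
meets at least $m|S|/D$ cells.
The coordinates of the sum at these cells are independent uniform bits.
Hence
\[
\Pr\{S\text{ is null}\}\le2^{-m|S|/D}.
\]

\paragraph{Removing dependencies.}
Form an auxiliary graph on $V$ by joining $j$ and $j'$ when
$\mathcal N_j\cap\mathcal N_{j'}\ne\emptyset$.
Its degree is at most $\Lambda=D^{2R+1}m$, which is bounded by a polynomial
in $m$.
A minimal null set is connected in this graph.
Otherwise it would split into two parts with disjoint supports, and each
part would be null.
A connected set of size $s$ containing $j$ is traced by a walk of length
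$2(s-1)$ from $j$, so there are at most $\Lambda^{2s}$ such sets.
The probability that $j$ belongs to a minimal null set of size at most $k'$
is thus at most
\[
\sum_{s\ge1}\bigl(\Lambda^22^{-m/D}\bigr)^s,
\]
which is at most $\eps/2$ for large $m$.
Fix an outcome with at most $\eps|V|/2$ such nodes, and let $V'$ consist of
the others.
Every linearly dependent family contains a minimal null set, so $V'$ has
the required property.
\qed

\subsection*{A Lemma on Decision Diagrams}
The next lemma is needed only when $B>0$.
Its proof follows \citet{forbes2018}.

\begin{lemma}\label{lem:diagram}
Let $U,U'$ be random elements of $\mathbb Z_A^n$ with the same
one-dimensional marginals.
Suppose that the coordinates of $U$ are independent and that those of $U'$
are $2r$-wise independent, where $r\ge1$.
Let $Z$ be the independent noise in Eq.~\eqref{eq:p}.
If $g$ is computed by an ordered decision diagram of width $w$, then
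\[
|\E g(U+Z)-\E g(U'+Z)|\le nw\|g\|_\infty(1-\eta)^{r/2}.
\]
\end{lemma}
\begin{proof}
Let $\mu$ and $\nu$ be the product laws of $U$ and $U+Z$.
The operator $Th(x)=\E h(x+Z)$ from $L^2(\nu)$ to $L^2(\mu)$ is a tensor
product of one-coordinate operators $T_i$, each of which fixes constants.
If $h$ has mean zero under $\nu_i$, then $T_ih$ has mean zero under $\mu_i$
and differs from $(1-\eta)h$ by a constant.
Since $\nu_i\ge(1-\eta)\mu_i$,
\begin{equation}\label{eq:contract}
\langle(T_ih)^2\rangle_{\mu_i}\le(1-\eta)^2\langle h^2\rangle_{\mu_i}
\le(1-\eta)\langle h^2\rangle_{\nu_i}.
\end{equation}

Number the variables in the order in which the diagram reads them.
Write $g=\sum_Sg_S$ for the orthogonal decomposition under $\nu$, in which
$g_S$ depends only on the variables in $S$ and has mean zero in each of
them.
The terms with $|S|<r$ have equal means at $U+Z$ and $U'+Z$.
Group the remaining sets $S$ by their $r$-th smallest element $t$.

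For a fixed $t$ we have $g=\sum_vI_v(x_{\le t})J_v(x_{>t})$.
Here $v$ runs over the reachable states after $x_t$ is read, $I_v$
indicates that $v$ is reached, and $J_v$ is the output when the computation
continues from $v$.
The group belonging to $t$ sums to $\sum_vF_vJ_v$, where
\[
F_v=\sum_{|S|=r,\ \max S=t}(I_v)_S,\qquad
\langle F_v^2\rangle_\nu\le1,\qquad|J_v|\le\|g\|_\infty.
\]
Each product $F_vJ_v$ has mean zero at $U+Z$.
Given $U'$, its two factors at $U'+Z$ are independent, and therefore
\[
|\E(F_vJ_v)(U'+Z)|\le\|g\|_\infty\bigl(\E(TF_v)^2(U')\bigr)^{1/2}.
\]
The function $(TF_v)^2$ has order $2r$, so we may replace $U'$ by $U$ on
the right.
The operator $T$ keeps the components of $F_v$ orthogonal.
By Eq.~\eqref{eq:contract}, it multiplies the squared norm of each by at
most $(1-\eta)^r$.
The right-hand side is thus at most $\|g\|_\infty(1-\eta)^{r/2}$.
Summing over $v$ and $t$ proves the lemma.
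\end{proof}

\subsection*{Proof of Theorem~\ref{thm:core}}
\paragraph{Constants.}
Choose $\delta\in(0,1)$ so that
\begin{equation}\label{eq:delta}
-\log(1-\delta)+4\delta\log(A/\delta)\le\eps.
\end{equation}
Choose $b$ so large that $\tau\le\delta$, and then $W$ so that
$e^{-W\tau}\le\delta$.
Given $m$, let $R$ be as in Lemma~\ref{lem:generator}, and put
$K=\lceil\sqrt m\,\rceil$ and $J=2WbD^R$.
Since $\log J=O(\log m)$, we can fix $m$ so large that the lemma applies
and
\begin{equation}\label{eq:m}
2WbK\le\frac{\eps m}{2},\qquad\frac{1+\log J}{K\tau}\le\delta.
\end{equation}
Finally, put
\[
\eta=\frac{\delta}{JK+1},\qquad\rho=R+Dm,\qquad
c=\min\Bigl\{\frac1m,\ \tau,\ \frac{\eta}{8AD^R}\Bigr\}.
\]
These constants depend only on $\Delta,A,\gamma,\eps$.

Suppose first that $ck<1$.
Make every node idle, so that $p$ is the law of $Z$.
Parts~1 and~2 then hold by the argument for idle nodes below.
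For $q\in\M_{ck}(B)$, the function $\log q$ is within $B$ of a constant, so
$L(p,q)\ge\log A-2B$.
This gives part~3, because $e^{-ck}/c\ge16/e>2$.

From now on let $ck\ge1$.
Then $k\ge m$ and $k'=kD^{-R}\ge\max\{2,ck\}$.
We use the construction of Section~\ref{sec:construction}.
By Eq.~\eqref{eq:m}, the registers occupy at most a fraction $\eps/2$ of
each cell.
Hence
\begin{equation}\label{eq:outputs}
|O|\ge(1-\eps)|V|.
\end{equation}

\paragraph{Parts 1 and 2.}
We define a guess $\hat x_i(x_{-i})$ for each node.
An idle node guesses $0$.
A memory node guesses the value that makes its register equal to the twin
register.
An output node $j$ reads the window of each cell in $\mathcal C_j$ from
the first register of each pair of twins.
It computes $\xi_j$ for each of the $W$ stored rounds, and guesses the most
recent value that is less than $A$.
If there is no such value, or if a register does not hold a bit, it
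guesses $0$.
Each guess involves at most $J$ registers, all within distance $\rho$.
Put
\[
\theta_i(x_i\mid x_{-i})=(1-\delta)\mathbf 1(x_i=\hat x_i)+\delta/A.
\]
The entries of $\theta$ are at least $\delta/A\ge c$.
Owing to the noise $Z$, the full conditionals of $p$ are at least
$\eta/A\ge c$.
This proves part~1.

By stationarity, we may assume that the round in Eq.~\eqref{eq:p} is
preceded by $W$ other rounds, whose seeds form its window.
Once any clock in a register has rung, that register holds the correct bit
for the rest of the round.
Moreover, the value of an output node at the start of a round equals its
most recent $\xi_j<A$.
The guess at node $i$ is therefore correct unless one of the following
events occurs.
\begin{enumerate}
\item Node $i$ is an output node and its clock rings before $t^*$.
The probability is at most $\tau\le\delta$.
\item Node $i$ is an output node and $\xi_i\ge A$ in all $W$ preceding
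rounds.
The probability is at most $e^{-W\tau}\le\delta$.
\item In some register involved in the guess, no clock rings before $t^*$.
The probability is at most
\[
\frac1\tau\int_0^\infty\min\{1,Je^{-Kt}\}\,dt
=\frac{1+\log J}{K\tau}\le\delta.
\]
\item The noise $Z$ is nonzero at $i$ or in one of these registers.
The probability is at most $(JK+1)\eta=\delta$.
\end{enumerate}
The guess is thus wrong with probability at most $4\delta$, and
Eq.~\eqref{eq:delta} gives $L_i(p,\theta)\le\eps$.

\paragraph{Part 3: a bound for every joint distribution.}
Let $e_i$ be the $i$-th unit vector.
For a function $f$ on $\mathbb Z_A^n$, define
\[
\ell_i^f(x)=\log\sum_{a\in\mathbb Z_A}\exp\{f(x+ae_i)-f(x)\}.
\]
If $q$ is positive and $f=\log q$, then
$\ell_i^f(x)=-\log q(x_i\mid x_{-i})$.
Put $\bar f(x)=\E f(x+Z)$.
Convexity of the log-sum-exp function gives
$\E\ell_i^f(x+Z)\ge\ell_i^{\bar f}(x)$.
By Jensen's inequality, every distribution $\kappa$ on $\mathbb Z_A$, with
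entropy $H(\kappa)$, satisfies
\begin{equation}\label{eq:gibbs}
\ell_i^{\bar f}(x)\ge H(\kappa)
+\sum_a\kappa(a)\{\bar f(x+ae_i)-\bar f(x)\}.
\end{equation}

Apply Eq.~\eqref{eq:gibbs} at $x=X(t)$, taking for $\kappa$ the law of the
increment of node $i$ when its clock rings, given $X(t)$ and the window.
This law is uniform for an output node and is a point mass for every other
node.
Summed over $i$, the entropies give $|O|\log A$.
The remaining terms give the generator of the process in line~1 of
Algorithm~\ref{alg:round}, applied to $\bar f$.
Taking expectations and integrating over $t\in[0,\tau]$, we obtain
\[
n\tau L(p,q)\ge\tau|O|\log A+\E\bar f(X(\tau))-\E\bar f(X(0)).
\]
Since $X(0)$ and $X'$ have the same law, this reads
\begin{equation}\label{eq:key}
L(p,q)\ge\frac{|O|}{n}\log A-\frac{\Phi(\log q)}{n\tau},\qquad
\Phi(f)=\E f(X'+Z)-\E f(X(\tau)+Z).
\end{equation}

\paragraph{Part 3: the exchange is invisible.}
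Condition on the state at the start of the round and on the memory nodes at
time $\tau$.
The coordinates outside $O$ are now fixed, and they agree in $X(\tau)$ and
$X'$.
The output coordinates of $X(\tau)$ are independent.
Coordinate $j$ keeps the value $X_j(0)$ with probability $e^{-\tau}$ and
is otherwise uniform.
The coordinates of $X'$ have the same marginals, because
$A2^{-b}=1-e^{-\tau}$, and any at most $k'$ of them are independent.

Write $\log q$ as in Eq.~\eqref{eq:class}.
Since $f_0$ has order $ck\le k'$, we have $\Phi(f_0)=0$.
For the diagrams, apply Lemma~\ref{lem:diagram} conditionally, with
$r=\lfloor k'/2\rfloor\ge k'/4$.
This gives
\begin{equation}\label{eq:phi}
\frac{|\Phi(\log q)|}{n\tau}\le\frac B\tau\,e^{-\eta k'/8}
\le\frac Bc\,e^{-ck}.
\end{equation}
Eqs.~\eqref{eq:outputs}, \eqref{eq:key} and~\eqref{eq:phi} prove part~3.
\qed

\subsection*{Proof of Theorem~\ref{thm:expander}}
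There are constants $\Delta$ and $\gamma>0$ such that, for every large $n$,
some graph of maximum degree at most $\Delta$ has its whole node set
$(\gamma,n/2)$-expanding \citep[see][]{hoory2006}.
Apply Theorem~\ref{thm:core} to this graph with $\eps/(2\log A)\le\eps$ in
place of $\eps$.
Call the resulting constants $\rho$ and $c_0$, and put $d=D^\rho$ and
$c=c_0/12$.
Parts~1 and~2 follow, using Eq.~\eqref{eq:limit} and $L(p,p)\ge0$.

For $B=e^{cn}$ and large $n$, the error term $Be^{-c_0n/2}/c_0$ is at most
$\eps/2$.
Hence $L(p,q)\ge\log A-\eps$ for every $q\in\M_{cn}(e^{cn})$.
Since $L(p,p)\le L(p,\theta)\le\eps$, part~3 follows.

Finally, $L(p,\pi)\le\eps$, so Eq.~\eqref{eq:key} gives
$\Phi(\log\pi)\ge n\tau(\log A-3\eps/2)$.
Eq.~\eqref{eq:phi} gives $\Phi(\log q)\le n\tau\eps/2$.
Therefore
\[
2\|\log\pi-\log q\|_\infty\ge\Phi(\log\pi-\log q)
\ge n\tau(\log2-1/2)\ge n\tau/6.
\]
As $\tau\ge c_0$, this proves part~4.
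\qed

\subsection*{Proof of Corollary~\ref{cor:rbm}}
Put $Q=e^{cn/5}$, and round every entry of every $v_h$ to a multiple of
$\eps/(2Qn)$.
The function $z\mapsto\log(1+e^z)$ is $1$-Lipschitz.
Hence the unnormalized log-probability changes by at most $\eps/2$
everywhere, and $L(p,q)$ changes by at most $\eps$.
After rounding, the term $\log(1+e^{v_h\cdot x+b_h})$ is computed by a
diagram that stores the partial sum of $v_h\cdot x$.
Its width is $O(n^2Q^2/\eps)$ and its output is $O(nQ)$.
The rounded machine therefore belongs to $\M_1(B)$ with
$B=O(n^3Q^4/\eps)\le e^{cn}$, and Theorem~\ref{thm:expander} applies.
\qed

\subsection*{Proof of Theorem~\ref{thm:exact}}
The first inequality in Eq.~\eqref{eq:sandwich} is
Theorem~\ref{thm:upper}.
For the second, we may assume that $\eps<1$.
Put $\eps'=\eps/(1+2\log A)$ and $\gamma=\eps'/(2D^{\rho+1})$.

Start with $V=[0,n)$.
While some nonempty $S\subseteq V$ with $|S|\le k$ has fewer than
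$\gamma|S|$ neighbors in $V\setminus S$, remove $S$ from $V$.
The final set $V$ is $(\gamma,k)$-expanding.
Removing $S$ cuts at most $D\gamma|S|$ edges to the current
$V\setminus S$, so at most $D\gamma n$ edges are cut in total.

Partition the nodes into the removed sets and the singletons of $V$.
A node outside $V$ is exposed only if it lies within distance $\rho$ of an
endpoint of a cut edge.
Thus
\[
\alpha_G(\rho,k)\le\frac{|V|}{n}+2\gamma D^{\rho+1}=\frac{|V|}{n}+\eps'.
\]
Theorem~\ref{thm:core}, applied with $\gamma$, $\eps'$ and $B=0$, provides
$\rho'$ and $c$, independent of $G$ and $k$, such that
\[
\Gamma_G(\rho',ck)\ge(1-\eps')\frac{|V|}{n}\log A-\eps'
\ge\alpha_G(\rho,k)\log A-\eps.
\]
This proves Eq.~\eqref{eq:sandwich}.

Taking the supremum over $G\in\mathcal G$ and letting $k\to\infty$ in the
second inequality gives
\[
\lim_{k\to\infty}\sup_{G\in\mathcal G}\alpha_G(\rho,k)\log A
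\le\Gamma(\mathcal G)+\eps
\]
for all $\rho$ and $\eps$.
Together with the first inequality, this yields
$\Gamma(\mathcal G)=\alpha(\mathcal G)\log A$.

If deleting $\eps n$ edges leaves components of size at most $k$, then
$\alpha_G(\rho,k)\le2\eps D^\rho$.
Hence a hyperfinite class has $\alpha(\mathcal G)=0$.
Conversely, a partition that attains $\alpha_G(1,k)$ has at most
$\Delta\alpha_G(1,k)n$ edges between blocks.
So $\alpha(\mathcal G)=0$ implies that $\mathcal G$ is hyperfinite.
\qed

\subsection*{Proof of Theorem~\ref{thm:hidden}}
For positive $q$, the distributions $q$ and $qP_i$ have the same marginal
on $X_{-i}$.
Therefore
\[
KL(p\|q)-KL(p\|qP_i)=L_i(p,q)-L_i(p,\theta).
\]
Start from $q=u$.
As long as $L(p,q)>L(p,\theta)+\eps$, the right-hand side exceeds $\eps$
for some node $i$, and we replace $q$ by $qP_i$.
The divergence is nonnegative and is initially at most $n\log A$.
The procedure therefore stops after at most $n\log A/\eps$ updates.
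\qed

\end{document}
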